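# On the Attainability of Efficiency Bounds for Linear Functionals of Nonparametric Instrumental Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb E[Y-\mu^*(X)|W]=0$. Severini and Tripathi derived a variance bound for $\mathbb E[\psi(X)\mu^*(X)]$ when $\mathbb E[\delta^*(W)|X]=\psi(X)$ has a square-integrable solution, and left its attainability open. We study this question without any smoothness, source or uniqueness condition on $\mu^*$ or $\delta^*$. We assume that $\psi$ is not constant, that the noise is nondegenerate, that $\mathbb E[Y^4|W]$ is bounded, and that $(X,W)$ has a density on a cube that is bounded above and below.

Suppose that $k$ terms of a known basis in each variable approximate this density with error $O(\exp(-ck^\gamma))$. If $\gamma>1/2$, a single estimator is asymptotically normal at every such law, with variance at most their bound, as $n\to\infty$ outside a law-dependent set of logarithmic density zero. The variance equals their bound when $\mu^*$ is identified, and can otherwise be smaller by any factor. For a specific $\psi$, we show that the exponent $1/2$ cannot be lowered and that no value of $\gamma$ removes the exceptional set.

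*JEL classification:* C14, C26

*Keywords:* Attainability, Efficient estimation, Ill-posed problems, Instrumental variables

## 1. Introduction

Many policy parameters are weighted averages of a structural function that has to be recovered with instruments. The function may be estimable only at a logarithmic rate, or not at all, while the average still has a finite variance bound. Whether some estimator achieves that bound is a separate question, and it is the subject of this paper.

We observe $n$ independent copies of $Z=(Y,X,W)$ satisfying
$$Y=\mu^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon|W]=0. \tag{1.1}$$
The parameter is $\theta=\mathbb E[\psi(X)\mu^*(X)]$, where $\psi$ is known. Severini and Tripathi (2007, 2012), henceforth ST, obtain a bound $V_{ST}$ in their Theorem 2.1 (we use the numbering of the 2007 version). They assume that the conditional error variance is bounded above and below, and that $\mathbb E[\delta^*(W)|X]=\psi(X)$ for some square-integrable $\delta^*$. Neither $\mu^*$ nor $\delta^*$ has to be unique or smooth. They leave the construction of an efficient estimator as an open problem.

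Later estimators place further conditions on these two functions. Ai and Chen (2012) achieve efficiency when $\mu^*$ is identified and smoothness and rate conditions hold; see also Chen and Xie (2025). Santos (2011) and Bennett et al. (2022, 2023) obtain asymptotic normality without identification. They confine solutions to classes of limited complexity, and Bennett et al. also impose a source condition on one of the two equations. On the negative side, Smucler, Robins and Rotnitzky (2025) and Graham and Rotnitzky (2026) rule out uniform and locally uniform inference. Their unfavorable laws vary with $n$, so attainability at fixed laws is left undecided.

We keep ST's hypotheses on $\mu^*$ and $\delta^*$, and restrict the density of $(X,W)$ instead. Its smoothness is indexed by an exponent $\gamma$, with $\gamma=1$ for an analytic density of two scalars. Under the boundedness and nondegeneracy conditions of Section 2, we prove three results.

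1. Along submodels in which all solutions of both equations persist, the efficiency bound is a number $V\le V_{ST}$. Equality holds if $\mu^*$ is identified. Otherwise $V_{ST}/V$ can be arbitrarily large.
2. One estimator attains $V$ at every law with $\gamma>1/2$, outside a law-dependent set of sample sizes of logarithmic density zero.
3. For a specific $\psi$ and any $\gamma<1/2$, every estimator misses the $n^{1/2}$-rate at some identified law, for almost all $n$ in the same sense. For every $\gamma$, it misses that rate at some identified law along a subsequence.

The second and third results are our main contribution. They show that ST's assumptions alone do not make their bound attainable, and they locate the smoothness of the density at which it becomes attainable for almost all $n$.

Several tools are borrowed. The doubly robust moment function is the one used by Bennett et al., and cross-fitting follows Chernozhukov et al. (2018). Estimating the two solutions on separate subsamples follows Newey and Robins (2018). Our bias correction is iterative refinement with fresh data, in the spirit of Robins et al. (2008). Choosing among solutions to lower the variance appears in Chen (2021) for a partially linear model. The negative results combine the random construction of Ritov and Bickel (1990) with a second-moment calculation of the kind used for spiked matrices (Perry et al., 2018).

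## 2. Attainable bounds for linear functionals

Let $Ta=\mathbb E[a(X)|W]$ and $T'b=\mathbb E[b(W)|X]$. Null spaces and ranges are written $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$. The positive constants $c$ and $C$ may depend on the law of $Z$, but not on $n$. Let $\mathcal P$ be the set of laws that satisfy the next two assumptions.

**Assumption 2.1.** *$\psi$ is not a.e. constant, and there are $\mu\in L_2(X)$ and $\delta\in L_2(W)$ with*
$$T\mu=\mathbb E[Y|W],\qquad T'\delta=\psi. \tag{2.1}$$

**Assumption 2.2.** *$X$ and $W$ take values in unit cubes and have a joint Lebesgue density $f$ with $c\le f\le C$. Moreover, $\mathbb E[Y^4|W]\le C$ and $\mathbb E[\eta^2|W]\ge c$, where $\eta=Y-\mathbb E[Y|X,W]$.*

These imply ST's assumptions. Unmarked norms and inner products refer to Lebesgue measure, and $\|\cdot\|_P$ is the norm of $L_2(P)$. Define
$$(Fa)(w)=\int f(x,w)a(x)\,dx,$$
so that $\langle b,Fa\rangle=\mathbb E[a(X)b(W)]$. The operator $F$ is compact, with $\mathcal N(F)=\mathcal N(T)$ and $\mathcal N(F')=\mathcal N(T')$. We use without comment that $\psi$ is bounded, that $\mathbb E[a^2|W]\le C\|a\|^2$, and that $\|ab\|_P\le C\|a\|\|b\|$.

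### 2.1. The bound

Put $\phi(\mu,\delta)=\psi\mu+\delta(Y-\mu)$. Its mean is $\theta$ whenever either argument solves its equation in (2.1). Fix solutions $\mu$ and $\delta$, and let $\mathcal K$ be the closed span in $L_2(P)$ of the mean-zero functions
$$h(\psi-\delta),\qquad \nu(Y-\mu),\qquad h\nu,\qquad\text{for } h\in\mathcal N(T),\ \nu\in\mathcal N(T').$$
Let $\varphi$ be the projection of $\phi(\mu,\delta)-\theta$ onto $\mathcal K^\perp$, and set
$$V=\mathbb E\varphi^2 .$$
Neither $\mathcal K$ nor $\varphi$ depends on the solutions chosen, because
$$\phi(\mu+h,\delta+\nu)=\phi(\mu,\delta)+h(\psi-\delta)+\nu(Y-\mu)-h\nu .$$

A *path with score $s$* is a family $P_t\in\mathcal P$ such that $p_t=dP_t/dP\in[1/2,2]$ and $(p_t-1)/t\to s$ in $L_2(P)$ as $t\to0$. It is *stable* if every solution of either equation at $P$ is an $L_2$ limit of solutions at $P_t$.

**Theorem 2.1.** *Let $P\in\mathcal P$.*

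*(i) The scores of stable paths are exactly the mean-zero elements of $\mathcal K^\perp$. Along a stable path, $(\theta(P_t)-\theta)/t\to\mathbb E[s\varphi]$.*

*(ii) If $T$ or $T'$ is injective, the same derivative formula holds along every path on which some solutions $\mu_t,\delta_t$ stay bounded in $L_2$.*

*(iii) $V\le V_{ST}$. If $T$ is injective, then $V=V_{ST}$ and $\varphi$ is ST's efficient influence function.*

By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit law of any estimator that is regular along stable paths is $N(0,V)$ convolved with another law. Some restriction on paths is needed. Graham and Rotnitzky (2026) show that $\theta$ can fail to be pathwise differentiable even when solutions stay bounded, and that uniqueness of the bounded solution restores differentiability.

When $\mu^*$ is unidentified, ST keep the structural function in the fixed subspace $\mathcal N(T)^\perp$, and do not require the second equation in (2.1) to remain solvable along the path. That requirement can carry a great deal of information.

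**Example 2.1.** Let $X,W\in[0,1]$, $e_j(x)=\sqrt2\cos(\pi jx)$, $0<\rho\le1/5$, and
$$f(x,w)=1+\rho e_1(x)e_1(w)+\sum_{j\ge2}\rho^je_{j+1}(x)e_j(w).$$
Take $\psi=e_1$ and $Y=e_2(X)/\rho+\eta$, with $\eta$ standard normal and independent of $(X,W)$. Then $|f-1|\le1/2$, $T'$ is injective, $\delta=e_1/\rho$, and $e_2$ spans $\mathcal N(T)$. The minimum-norm structural solution is zero, so $V_{ST}=\mathbb E[\delta^2Y^2]\ge\rho^{-4}/2$. The solution $e_2/\rho$ gives $V\le\operatorname{var}\phi(e_2/\rho,\delta)\le3\rho^{-2}$. Hence $V_{ST}/V\to\infty$ as $\rho\to0$. □

### 2.2. An efficient estimator

On each cube, fix a known orthonormal basis $e_0=1,e_1,\dots$ with $\|e_j\|_\infty\le C(1+j)^p$ for some $p$. We use the same letter for both bases. Let $\Pi_k$ be the projection onto the span of $e_0,\dots,e_k$. For $\gamma>0$, let $\mathcal P_\gamma$ consist of the laws in $\mathcal P$ that satisfy the following condition.

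**Assumption 2.3.** *$\|F-\Pi_kF\Pi_k\|\le C\exp(-ck^\gamma)$ for all $k$.*

**Example 2.2.** Let $d$ be the larger of the dimensions of $X$ and $W$. With Legendre polynomials ordered by degree, a density that is real analytic near the closed cube has $\gamma=1/d$. So $\gamma=1$ for all such densities of two scalars, including truncated normals. With the trigonometric basis, Fourier coefficients of order $\exp(-c|\xi|^2)$ give $\gamma=2/d$, which exceeds $1/2$ for $d\le3$. □

Call $E\subset\{2,3,\dots\}$ *thin* if
$$\sum_{n\in E}\frac1{n\log n}<\infty .$$
By Kronecker's lemma, a thin set has logarithmic density zero, meaning that $\sum_{n\in E,\,n\le N}1/n=o(\log N)$.

We define the estimator for large $n$. Put
$$\ell=\log n,\qquad \lambda=\exp\sqrt{\log\ell},\qquad J=\lceil\log\ell\rceil,\qquad k=\lceil\ell^2/\lambda^4\rceil,\qquad \tau=\frac{\ell}{\lambda\sqrt n}.$$
Then $\lambda=\ell^{o(1)}$, and every power of $J$ is $o(\lambda)$.

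Halve the sample, and divide the first half into nearly equal blocks numbered $0,\dots,2J+1$. Let $\mathbf e=(e_0,\dots,e_k)'$, and identify coefficient vectors with functions. Let $\hat A_i$, $\hat y_i$ and $\hat\psi_i$ be the averages over block $i$ of $\mathbf e(W)\mathbf e(X)'$, $Y\mathbf e(W)$ and $\psi(X)\mathbf e(X)$. Given right-hand sides $\hat z_i$, start at $v=0$ and iterate
$$v\leftarrow v+\hat B_0^{-1}(\hat z_i-\hat B_iv),\qquad \hat B_i=\begin{pmatrix}\tau I&-\hat A_i'\\ \hat A_i&\tau I\end{pmatrix}. \tag{2.2}$$

1. Run (2.2) over $i=1,\dots,J$ and keep the first component of $v$. Call it $\hat h_0$ when $\hat z_i=(0,\hat y_i)$, and $\hat h_j$ when $\hat z_i=(\tau e_j,0)$, for $1\le j\le J$.
2. Run (2.2) over $i=J+1,\dots,2J$ and keep the second component. Call it $\hat\nu_0$ when $\hat z_i=(-\hat\psi_i,0)$, and $\hat\nu_l$ when $\hat z_i=(0,\tau e_l)$, for $1\le l\le J$.
3. For arrays $\beta=(\beta_{jl})_{0\le j,l\le J}$ with $\beta_{00}=1$ and $|\beta_{jl}|\le J$, put
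$$\hat\phi_\beta=\psi\sum_j\beta_{j0}\hat h_j+Y\sum_l\beta_{0l}\hat\nu_l-\sum_{j,l}\beta_{jl}\hat h_j\hat\nu_l .$$
Let $\hat\beta$ be the minimum-norm minimizer of the sample variance of $\hat\phi_\beta$ on block $2J+1$.
4. Evaluate $\hat\phi_{\hat\beta}$ on the second half, and repeat with the halves exchanged. Let $\hat\theta$ and $\hat V$ be the mean and variance of the $n$ resulting values.

Here $\hat h_0$ and $\hat\nu_0$ estimate solutions of (2.1), and the other functions estimate elements of the two null spaces. The construction does not use $\gamma$.

**Theorem 2.2.** *For every $\gamma>1/2$ and every $P\in\mathcal P_\gamma$, there is a thin set $E_P$ such that, as $n\to\infty$ outside $E_P$,*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(Z_i)+o_p(1),\qquad \hat V=V+o_p(1).$$
*If $\mathcal R(T)$ is closed, $E_P$ is finite.*

The exponent has a simple explanation. The operator is effectively a matrix of order $k=(\log n)^{1/\gamma}$, so singular values below $\sqrt{k/n}$ are hidden by noise. The resulting bias is about $\sqrt{k/n}$ times the squared norm of the parts of $\mu$ and $\delta$ at that spectral scale. Square integrability makes this squared norm $O(1/\log n)$ for almost all $n$. The bias is then negligible when $\sqrt k$ is much smaller than $\log n$.

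### 2.3. Limits to attainability

Both qualifications in Theorem 2.2 are needed, whatever estimator is used.

**Theorem 2.3.** *Let $\psi=e_1$, and let $\tilde\theta_n$ be any sequence of estimators.*

*(i) Let $\gamma<1/2$ and $\kappa=(1/\gamma-2)/12$. There are a law $P\in\mathcal P_\gamma$, with $T$ and $T'$ injective, and a thin set outside which*
$$P\{\sqrt n|\tilde\theta_n-\theta|>(\log n)^\kappa\}\to1 .$$

*(ii) There is a law $P\in\bigcap_{\gamma>0}\mathcal P_\gamma$, with $T$ and $T'$ injective, at which $\sqrt n|\tilde\theta_n-\theta|\to\infty$ in probability along a subsequence.*

In each part $P$ is one fixed law, at which $\mu^*$ is identified and $V_{ST}=V$ is finite.

## 3. Concluding remarks

ST asked in particular about plug-in estimators. Suppose that $\mu^*$ is identified and Theorem 2.2 applies. By Lemma B.3, $\hat h_0$ is $L_2$-consistent. The sample mean of $\psi\hat h_0$ differs from its population mean by $O_p(\sqrt{k/n})$, so it tends to $\theta$. Choose $\hat t$ so that $\hat\mu=\hat h_0+\hat t\psi$ satisfies $n^{-1}\sum_i\psi(X_i)\hat\mu(X_i)=\hat\theta$. Outside $E_P$ we have $\hat t=o_p(1)$, so $\hat\mu$ is consistent and its plug-in estimator is efficient. By Theorem 2.3, when $\psi=e_1$ no choice of $\hat\mu$ achieves this at every identified law along the full sequence of sample sizes.

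We have not settled the boundary case $\gamma=1/2$. Assumption 2.2 also excludes regressors that serve as their own instruments, which ST allow. Finally, the tuning sequences were chosen to prove attainability, and we make no claim about their finite-sample performance.

## Appendix A. Proofs

**Proof of Theorem 2.1.** Consider a path, let $s_t=(p_t-1)/t$, and let $\mu_t,\delta_t$ solve (2.1) at $P_t$. For $h\in\mathcal N(T)$ and $\nu\in\mathcal N(T')$, the functions $\nu(Y-\mu_t)$ and $h(\psi-\delta_t)$ have mean zero under both $P$ and $P_t$. The mean of $\phi(\mu_t,\delta)$ is $\theta$ under $P$ and $\theta(P_t)$ under $P_t$. Hence
$$\mathbb E[s_t\nu(Y-\mu_t)]=\mathbb E[s_th(\psi-\delta_t)]=0,\qquad \frac{\theta(P_t)-\theta}{t}=\mathbb E[s_t\phi(\mu_t,\delta)]. \tag{A.1}$$
On a stable path, take $\delta_t\to\delta$, and take first $\mu_t\to\mu$ and then $\mu_t\to\mu+h$. This gives $s\perp\mathcal K$ and the derivative formula.

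For (ii), every sequence $t\to0$ has a subsequence along which $\mu_t$ and $\delta_t$ converge weakly. Since $p_t\to1$ in $L_2(P)$, the limits solve (2.1) at $P$, and we may use them as $\mu$ and $\delta$. We can pass to the limit in (A.1) because $s_t$ converges strongly. All products $h\nu$ vanish in this case, so again $s\perp\mathcal K$ and the derivative is $\mathbb E[s\varphi]$.

For (iii), let $\mu^\dagger$ be the solution of minimum $L_2(X)$ norm. ST project $\phi(\mu^\dagger,\delta)-\theta$, for a particular solution $\delta$, onto
$$\{g\perp L_2(W):\ \mathbb E[(Y-\mu^\dagger)g|W]\in\operatorname{cl}\mathcal R(T)\}+L_2(W).$$
This space is the orthogonal complement of $(Y-\mu^\dagger)\mathcal N(T')$. The closure of the latter is contained in $\mathcal K$, and equals $\mathcal K$ if $T$ is injective.

It remains to construct a stable path with a given mean-zero score $s\perp\mathcal K$. Write $\bar s=\mathbb E[s|X,W]$.

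*The law of $(X,W)$.* The function $f\bar s$ is orthogonal to $\mathcal N(F)\otimes\mathcal N(F')$. It is therefore an $L_2$ limit of finite sums of terms $a\otimes F\tilde a$ and $F'\tilde b\otimes b$, with $a,\tilde a,b,\tilde b$ bounded. Each such sum equals $(K\otimes I+I\otimes M)f$ for integral operators $K$ and $M$ with bounded kernels. Let $K_t,M_t$ run through an approximating sequence so slowly that their kernels are $O(|t|^{-1/4})$.

Let $\tilde f_t$ be $((I+tK_t)\otimes(I+tM_t))f$, normalized to integrate to one, and let $\tilde F_t$ be its operator. The normalizing constant is $1+o(t)$. Thus $\tilde f_t\to f$ uniformly and $(\tilde f_t-f)/t\to f\bar s$ in $L_2$.

Because $s\perp(\psi-\delta)\mathcal N(T)$, the function $\int f\bar s(\psi-\delta)\,dw$ lies in $\operatorname{cl}\mathcal R(F')$. Write it as $\lim F'b_t$ with $tb_t\to0$, and put
$$\delta_t=\delta+tb_t,\qquad \psi_t=\psi-\iint\psi\tilde f_t,\qquad q_t=\tilde F_t\psi_t .$$
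The $q_t$ are uniformly bounded, $\int q_t=0$, and $\langle q_t,\delta_t\rangle\to\operatorname{var}\psi>0$. Define
$$g_t=\frac{\int\tilde f_t(\psi-\delta_t)\,dw}{\langle q_t,\delta_t\rangle},\qquad f_t=\tilde f_t+g_t\otimes q_t .$$
Then $\|g_t\|_\infty\to0$ and $\|g_t\|=o(t)$. For small $t$, $f_t$ is a density with $\int f_t(\psi-\delta_t)\,dw=0$, so $\delta_t$ solves the second equation in (2.1).

*The law of $Y$.* Because $s\perp(Y-\mu)\mathcal N(T')$, we can write $\mathbb E[s(Y-\mu)|W]=\lim Ta_t$ with $ta_t\to0$. Put $\mu_t=\mu+ta_t$. By truncation and centering, choose $u_t\to s-\bar s$ in $L_2(P)$ with $\mathbb E[u_t|X,W]=0$ and $t\|u_t\|_\infty\to0$. Let $\xi=\operatorname{sign}\eta-\mathbb E[\operatorname{sign}\eta|X,W]$. Hölder's inequality gives $\mathbb E[\xi\eta|W]=\mathbb E[|\eta|\,|W]\ge c$. Set
$$m_t=\frac{\mathbb E[(f_t/f+tu_t)(Y-\mu_t)|W]}{\mathbb E[|\eta|\,|W]},\qquad p_t=f_t/f+tu_t-m_t\xi .$$
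Then $\|m_t\|_\infty\to0$, and $\|m_t\|=o(t)$ by the choice of $a_t$. So $p_t\to1$ uniformly, with score $s$. Also $\mathbb E[p_t|X,W]=f_t/f$ and $\mathbb E[p_t(Y-\mu_t)|W]=0$. Hence $P_t\in\mathcal P$ for small $t$.

*Stability.* The operator with kernel $f_t$ is $a\mapsto\tilde F_t(a+\langle g_t,a\rangle\psi_t)$. It has the form $G_tFH_t$, with $G_t,H_t\to I$ in norm. Thus $\mu_t+H_t^{-1}h$ and $\delta_t+(G_t')^{-1}\nu$ are solutions at $P_t$, and they converge to $\mu+h$ and $\delta+\nu$. □

**Proof of Theorem 2.2.** Let $\mu$ and $\delta$ be the solutions of minimum Lebesgue norm. Put
$$S=\tau^2(\tau^2+F'F)^{-1},\qquad \tilde S=\tau^2(\tau^2+FF')^{-1}.$$
Let $\bar h_0=\hat h_0-\mu$, $\bar\nu_0=\hat\nu_0-\delta$, $x_0=-\mu$ and $y_0=-\delta$. For $j\ge1$, let $\bar h_j=\hat h_j$, $\bar\nu_j=\hat\nu_j$, $x_j=e_j$ and $y_j=e_j$. Define
$$\Lambda(a,b,g)=a(X)(\psi-\delta)+b(W)(Y-\mu)+g(X,W).$$
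Expanding the products gives
$$\hat\phi_\beta-\phi(\mu,\delta)=\Lambda\Big(\sum_j\beta_{j0}\bar h_j,\ \sum_l\beta_{0l}\bar\nu_l,\ -\sum_{j,l}\beta_{jl}\bar h_j\otimes\bar\nu_l\Big). \tag{A.2}$$
The first two terms of $\Lambda$ always have mean zero. Therefore
$$\int\hat\phi_\beta\,dP-\theta=-\sum_{j,l}\beta_{jl}\langle\bar\nu_l,F\bar h_j\rangle . \tag{A.3}$$

*Step 1: the exceptional set.* With $\omega_x$ and $\tilde\omega_y$ as in Lemma B.2, let
$$\omega(\tau)=\sum_{j\ge0}\frac{\omega_{x_j}(\tau)+\tilde\omega_{y_j}(\tau)}{(1+j)^2},\qquad E_P=\{n:\omega(\tau_n)>1/\log n\}.$$
That lemma gives $\sum_n\omega(\tau_n)/n<\infty$, so $E_P$ is thin. If $\mathcal R(T)$ is closed, the compact operator $F$ has finite rank. Then $\omega(\tau)=O(\tau)$ and $E_P$ is finite.

From now on $n\notin E_P$. For $j,l\le J$, Lemma B.2 gives
$$\|FSx_j\|^2+\|F'\tilde Sy_l\|^2\le CJ^2\tau^2/\ell,\qquad |\langle\tilde Sy_l,FSx_j\rangle|\le CJ^2\tau/\ell. \tag{A.4}$$

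*Step 2: the bias.* Condition on block $0$, work on the event $\mathcal E$ of Lemma B.3, and write $\mathbb E_0$ for the conditional expectation. That lemma gives
$$\bar h_j=Sx_j+r_j+\zeta_j,\qquad \bar\nu_l=\tilde Sy_l+\tilde r_l+\tilde\zeta_l .$$
Since $\lambda^2\le\ell$ for large $n$, (A.4) and (B.1) imply
$$\mathbb E_0\|F\bar h_j\|^2+\mathbb E_0\|F'\bar\nu_l\|^2+\|F'(\tilde Sy_l+\tilde r_l)\|^2\le CJ^2\tau^2/\lambda^2. \tag{A.5}$$
Now decompose
$$\langle\bar\nu_l,F\bar h_j\rangle=\langle\tilde Sy_l+\tilde r_l,F(Sx_j+r_j)\rangle+\langle F'(\tilde Sy_l+\tilde r_l),\zeta_j\rangle+\langle\tilde\zeta_l,F\bar h_j\rangle .$$
By (A.4) and the bounds on $r_j$ and $\tilde r_l$, the first term is at most $CJ^2\tau/\ell=CJ^2/(\lambda\sqrt n)$ in absolute value. Given block $0$, $\tilde\zeta_l$ is independent of $\bar h_j$. The last bound in (B.1), together with (A.5), therefore shows that each of the other two terms has second moment at most $CJ^3/(n\lambda^2)$. Summing in (A.3),
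$$\sqrt n\,\sup_\beta\Big|\int\hat\phi_\beta\,dP-\theta\Big|=O_p(J^5/\lambda)=o_p(1). \tag{A.6}$$

*Step 3: the variance.* By (B.1), $\max_j(\|\hat h_j\|+\|\hat\nu_j\|)\le C$ with probability tending to one. On this event, the $O(J^2)$ functions $\psi\hat h_j$, $Y\hat\nu_l$ and $\hat h_j\hat\nu_l$ have fourth moments bounded by a power of $k$. They are constructed independently of block $2J+1$. By Chebyshev's inequality, the sample variance of $\hat\phi_\beta$ on that block is within $O_p(k^Cn^{-1/2})=o_p(1)$ of its variance under $P$, uniformly in $\beta$.

As $\tau\to0$, $S$ and $\tilde S$ converge strongly to the projections onto $\mathcal N(F)$ and $\mathcal N(F')$. So $\bar h_0\to0$, and for fixed $j\ge1$, $\bar h_j$ converges to the projection of $e_j$ onto $\mathcal N(F)$. Both limits hold in $L_2$, in probability. These projections span a dense subspace of $\mathcal N(F)$, since a function orthogonal to every $e_j$ with $j\ge1$ is constant, and $F1\ne0$. The same statements hold for the $\bar\nu_l$.

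By (A.2), the limits of $\hat\phi_\beta$ over fixed, finitely supported arrays $\beta$ are thus dense in $\phi(\mu,\delta)+\mathcal K$. Each such array is eventually feasible. Writing $\hat\phi=\hat\phi_{\hat\beta}$ and using (A.6), we obtain
$$\|\hat\phi-\theta\|_P^2\le V+o_p(1). \tag{A.7}$$

*Step 4: the influence function.* Consider the triple in (A.2) at $\beta=\hat\beta$. Its image under $\Lambda$ is bounded in probability, by (A.7). The quantity $\Delta$ of Lemma B.1 is $O_p(J^4\tau)=o_p(1)$, by (A.5). That lemma gives
$$\int\varphi\,(\hat\phi-\theta)\,dP=\mathbb E[\varphi\,(\phi(\mu,\delta)-\theta)]+o_p(1)=V+o_p(1).$$
Combined with (A.7), this yields $\|\hat\phi-\theta-\varphi\|_P=o_p(1)$.

Given the first half, the sum $n^{-1/2}\sum(\hat\phi-\theta-\varphi)(Z_i)$ over the second half has mean $o_p(1)$ by (A.6), and variance $o_p(1)$. Adding the corresponding sum for the other half proves the expansion. By Markov's inequality the mean square of these summands is also $o_p(1)$, so $\hat V\to V$ in probability. □

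**Proof of Theorem 2.3.** We draw the law at random.

*Construction.* Partition $\{2,3,\dots\}$ into consecutive blocks $I_1,I_2,\dots$, whose sizes $k_g$ grow geometrically. For each $g$, let $(a_j)_{j\in I_g}$ be a uniformly distributed orthonormal basis of the span of $\{e_j(x):j\in I_g\}$. Define $(b_j)_{j\in I_g}$ in the same way in the variable $w$. Let the $t_j$ be uniform on $[0,1]$. All these bases and numbers are independent.

Fix numbers $\sigma_j>0$ and $d_j\in[0,1]$ with $\sum d_j^2<\infty$. Call $j$ *active* if $d_j>0$. At most half of each block will be active. Let $Y\in\{-1,1\}$, and give $Z$ the following density relative to the uniform law:
$$1+\rho e_1(x)e_1(w)+\sum_{j\ge2}\pi_j,\qquad \pi_j=\sigma_j\{a_j(x)b_j(w)-\rho d_ja_j(x)e_1(w)+t_jd_j\,y\,b_j(w)\}.$$
Here $\rho\in(0,1)$ is so small that $|\rho e_1(x)e_1(w)|\le1/8$. For $j\in I_g$ we have $\|\pi_j\|_\infty\le Ck_g^{2p+1}\sigma_j$. The $\sigma_j$ will contain a factor $c_1$ small enough that these bounds sum to at most $1/8$.

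Assumption 2.2 then holds, and $X$ and $W$ are uniform. Moreover,
$$Te_1=\rho e_1,\qquad Ta_j=\sigma_j(b_j-\rho d_je_1),\qquad T'e_1=\rho e_1-\rho\sum_j\sigma_jd_ja_j,\qquad T'b_j=\sigma_ja_j .$$
Comparing coefficients shows that $T$ and $T'$ are injective. The solutions of (2.1) and the parameter are
$$\mu=\theta e_1+\sum_jt_jd_ja_j,\qquad \delta=e_1/\rho+\sum_jd_jb_j,\qquad \theta=\sum_j\sigma_jt_jd_j^2 .$$
So every realization belongs to $\mathcal P$.

*One hidden coordinate.* Fix $n$ and an active $j\in I_g$, and put $R=\sqrt n\,\sigma_j$. Deleting the inactive terms of block $g$ from the density changes the law of the sample in total variation by at most
$$\epsilon_n=Cnk_g^{2p+1}\sum_{i\in I_g\text{ inactive}}\sigma_i .$$
After this deletion, condition on the bases of the other blocks, on the other active vectors of block $g$, and on $t_i$ for $i\ne j$. Then $a_j$ and $b_j$ are independent, and uniform on the unit spheres of subspaces of dimension at least $k_g/2$.

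Let $P_0$ be the law with $\pi_j$ deleted as well. It does not depend on $t_j$. By Lemma B.4, for each $t_j$ the law of the sample, averaged over $(a_j,b_j)$, is within $C(R^2/k_g+R^2d_j^2/\sqrt{k_g})$ of $P_0^n$. Meanwhile $\theta$ is a function of $t_j$ alone, and is uniform on an interval of length $\sigma_jd_j^2$. Writing $\mathbf E$ for the average over the random law, we conclude that for every $M>0$,
$$\mathbf E\,P\{\sqrt n|\tilde\theta_n-\theta|\le M\}\le\epsilon_n+C\Big(\frac{R^2}{k_g}+\frac{R^2d_j^2}{\sqrt{k_g}}\Big)+\frac{2M}{Rd_j^2}. \tag{A.8}$$

*Part (i).* Take $k_g=\lceil2^{g/\gamma}\rceil$. Give block $g$ a total of $2^g$ active indices, labelled by the integers $i\in[2^g,2^{g+1})$. For the index labelled $i$, set
$$\sigma_j=c_1i^{1+3\kappa}\exp(-i/2),\qquad d_j^2=i^{-1-\kappa}.$$
For inactive $j\in I_g$, set $\sigma_j=c_1\exp(-2^{g+2})$. If $k\in I_g$, then $k\le C2^{g/\gamma}$ and $\|F-\Pi_kF\Pi_k\|\le C\exp(-2^g/4)$. Hence every realization is in $\mathcal P_\gamma$.

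Apply (A.8) to the index labelled $i=\lfloor\log n\rfloor$, with $M=(\log n)^\kappa$. Then $R\asymp i^{1+3\kappa}$, $k_g\asymp i^{2+12\kappa}$, and $\epsilon_n$ is exponentially small in $i$. The right side of (A.8) is therefore at most $C(\log n)^{-\kappa}$.

Let $E$ be the random set of $n$ at which the probability in (A.8) exceeds $(\log n)^{-\kappa/2}$. By Markov's inequality,
$$\mathbf E\sum_{n\in E}\frac1{n\log n}\le C\sum_n\frac1{n(\log n)^{1+\kappa/2}}<\infty .$$
So $E$ is thin for almost every realization.

*Part (ii).* Take $k_g=2^{12g}$ and $n_g=\lceil\exp\exp k_g\rceil$. Give block $g$ one active index, with $\sigma_j=c_12^{3g}/\sqrt{n_g}$ and $d_j^2=2^{-g}$. For its inactive indices set $\sigma_j=c_1n_g^{-2}$. If $k\in I_g$, then $k\le2k_g$ and $\|F-\Pi_kF\Pi_k\|\le Cn_g^{-1/4}$. Hence every realization lies in every $\mathcal P_\gamma$.

At $n=n_g$ and $M=2^g$, the right side of (A.8) is at most $C2^{-g}$. For almost every realization the corresponding probabilities are therefore summable in $g$, and so tend to zero. □

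## Appendix B. Auxiliary lemmas

Lemmas B.1–B.3 use the notation from the proof of Theorem 2.2.

**Lemma B.1.** *Let $P\in\mathcal P$ and*
$$\Delta(a,b,g)=\|Fa\|+\|F'b\|+\|(F\otimes I)g\|+\|(I\otimes F')g\| .$$
*For each $M$, the supremum of $|\mathbb E[\varphi\Lambda(a,b,g)]|$ over triples with $\|\Lambda(a,b,g)\|_P\le M$ and $\Delta(a,b,g)\le\epsilon$ tends to zero as $\epsilon\to0$.*

**Proof.** We first show that such triples are bounded. Since $\Lambda-\mathbb E[\Lambda|X,W]=b\eta$, we have $\|b\|\le CM$. Hence $\|a(\psi-\delta)+g\|\le CM$.

Put $q=F(\psi-\mathbb E\psi)$. Then $\int q=0$ and $\langle q,\delta\rangle=\operatorname{var}\psi>0$, so
$$\int\{a(\psi-\delta)+g\}\,q\,dw=-a\operatorname{var}\psi+\int gq\,dw .$$
The last integral has norm at most $C\|(I\otimes F')g\|$. Thus $\|a\|$, and then $\|g\|$, is at most $C(M+\epsilon)$.

Any sequence of such triples with $\epsilon\to0$ therefore has a weakly convergent subsequence. Its limit has $\Delta=0$, which means that $a\in\mathcal N(F)$, $b\in\mathcal N(F')$ and $g\in\mathcal N(F)\otimes\mathcal N(F')$. The bounded operator $\Lambda$ maps this limit into $\mathcal K$, which is orthogonal to $\varphi$. □

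**Lemma B.2.** *Let $(\sigma_i,a_i,b_i)$ be a singular system of $F$, with $\sigma_i>0$. Put*
$$\omega_x(\tau)=\sum_i\frac{\sigma_i\tau}{\sigma_i^2+\tau^2}\langle x,a_i\rangle^2,$$
*and define $\tilde\omega_y$ in the same way with $b_i$. Then*
$$\|FSx\|^2\le\tau^2\omega_x,\qquad |\langle\tilde Sy,FSx\rangle|\le\tau(\omega_x\tilde\omega_y)^{1/2},\qquad \sum_n\frac{\omega_x(\tau_n)}n\le C\|x\|^2 .$$
*The first and third bounds also hold for $F'$, $\tilde S$ and $\tilde\omega_y$.*

**Proof.** Let $u_i=\sigma_i/\tau$. The operators $FS$ and $\tilde SFS$ send $a_i$ to $b_i$ multiplied by $\tau u_i/(1+u_i^2)$ and $\tau u_i/(1+u_i^2)^2$, respectively. This gives the first two bounds.

For the third, it suffices to bound $\sum_nn^{-1}\min(\sigma/\tau_n,\tau_n/\sigma)$ uniformly in $\sigma>0$. Discard finitely many $n$, so that $n^{1/4}\tau_n$ is decreasing. Let $N$ be the first remaining index with $\tau_N\le\sigma$. The minimum is at most $(N/n)^{1/4}$ for $n\ge N$, and at most $(n/(N-1))^{1/4}$ for $n<N$. Both resulting sums are bounded by an absolute constant. □

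**Lemma B.3.** *Let $P\in\mathcal P_\gamma$ with $\gamma>1/2$. Put $A=\Pi_kF\Pi_k$ and $\|a\|_\tau=\|a\|+\|Fa\|/\tau$. The event $\mathcal E=\{\|\hat A_0-A\|\le\tau/3\}$ has probability tending to one. On $\mathcal E$, for large $n$ and all $j\le J$, we can write $\bar h_j=Sx_j+r_j+\zeta_j$, where $r_j$ depends only on block $0$ and*
$$\|r_j\|_\tau\le\frac C\ell,\qquad \mathbb E_0\|\zeta_j\|_\tau^2\le\frac{CJ}{\lambda^2},\qquad \mathbb E_0\langle a,\zeta_j\rangle^2\le\frac{CJ\|a\|^2}{n\tau^2}\quad\text{for all }a. \tag{B.1}$$
*The same holds for $\bar\nu_l=\tilde Sy_l+\tilde r_l+\tilde\zeta_l$, with $F'$ in place of $F$.*

**Proof.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It applies to independent centered $m\times m$ matrices $U_i$ with $\|U_i\|\le K$ and $\max(\|\sum\mathbb EU_iU_i'\|,\|\sum\mathbb EU_i'U_i\|)\le s^2$, and states that
$$\Pr\Big\{\Big\|\sum U_i\Big\|\ge t\Big\}\le2m\exp\Big(-\frac{t^2}{2s^2+2Kt/3}\Big).$$
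Here $K\le Ck^{2p+1}$. Because $f$ is bounded, each observation contributes at most $Ck$ to $s^2$. Hence $\|\hat A_0-A\|=O_p(\sqrt{Jk\log k/n})=O_p(J\tau/\lambda)$, which proves the first claim.

Let $B$ and $z$ be the means of $\hat B_i$ and $\hat z_i$, and put $v^*=B^{-1}z$. Any matrix of the form in (2.2) has an inverse of norm at most $1/\tau$, because
$$\|B(a,b)\|^2=\tau^2\|a\|^2+\tau^2\|b\|^2+\|Aa\|^2+\|A'b\|^2. \tag{B.2}$$

Consider the system $Bv=z$ without truncation, that is, with $F$ in place of $A$ and with right side $(0,F\mu)$ or $(\tau e_j,0)$. Its solution has norm at most $C$. Its first component is $\mu-S\mu$ or $Se_j$, respectively. Since $\gamma>1/2$, we have $k^\gamma/\ell\to\infty$, so $\|A-F\|\le n^{-2}$ for large $n$. It follows that $v^*$ is within $Cn^{-2}/\tau^2\le C/n$ of that solution. This discrepancy contributes at most $Cn^{-1/2}$ to $\|r_j\|_\tau$.

Let $v_i$ be the iterates of (2.2), and put
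$$N=(\hat B_0-B)\hat B_0^{-1},\qquad \xi_i=(\hat z_i-z)-(\hat B_i-B)v_{i-1}.$$
Since $B\hat B_0^{-1}=I-N$, the recursion reads $B(v_i-v^*)=NB(v_{i-1}-v^*)+(I-N)\xi_i$. Therefore
$$B(v_i-v^*)=-N^iz+\chi_i,\qquad \chi_i=\sum_{m=1}^iN^{i-m}(I-N)\xi_m .$$
On $\mathcal E$ we have $\|N\|\le1/3$ and $\|\hat B_0^{-1}B\|\le4/3$. As $Nz=(\hat B_0-B)\hat B_0^{-1}Bv^*$, this gives $\|N^iz\|\le C\tau3^{-i}$ for $i\ge1$.

The $\xi_i$ are martingale differences. The inner product of $\xi_i$ with $(a,b)$ is a centered block average of terms of the form $bY$, $a\psi$, and products of $a$ or $b$ with the opposite component of $v_{i-1}$. Its conditional variance is thus at most $(CJ/n)\|(a,b)\|^2(1+\|v_{i-1}\|^2)$. Consequently,
$$\mathbb E_0[\chi_i\chi_i']\preceq\frac{CJ}n\Big(1+\max_{m<i}\mathbb E_0\|v_m\|^2\Big)I .$$
Taking traces and using $k/(n\tau^2)\le C/\lambda^2$,
$$\mathbb E_0\|v_i\|^2\le C+\frac{CJ}{\lambda^2}\Big(1+\max_{m<i}\mathbb E_0\|v_m\|^2\Big).$$
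Since $J/\lambda^2\to0$, induction bounds these moments uniformly in $i$. Hence $\mathbb E_0[\chi_J\chi_J']\preceq(CJ/n)I$.

Let $\zeta_j$ be the first component of $B^{-1}\chi_J$. Let $r_j$ be the first component of $-B^{-1}N^Jz$, plus the truncation discrepancy. Then (B.1) follows from (B.2), $\|A-F\|\le n^{-2}$ and $3^{-J}\le1/\ell$. The argument for $\bar\nu_l$ is the same, with second components. □

**Lemma B.4.** *Let $P_0$ have density $p_0\ge1/2$ relative to the uniform law of $(y,x,w)$, where $y\in\{-1,1\}$. Let $a(x)$ and $b(w)$ be independent and uniform on the unit spheres of spaces of mean-zero functions, each of dimension at least $k/2$. For $\rho,d,t\in[0,1]$, put*
$$\pi=\sigma\{ab-\rho d\,a\,e_1(w)+td\,yb\},\qquad R=\sqrt n\,\sigma,$$
*and suppose that $p_0+\pi\ge0$ always. Then the total variation distance between $P_0^n$ and the average of the laws $(p_0+\pi)^{\otimes n}$ is at most $C(R^2/k+R^2d^2/\sqrt k)$, where $C$ is absolute.*

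**Proof.** We may assume that $R^2/k+R^2d^2/\sqrt k$ is small. If $u$ is uniform on the unit sphere in dimension $D\ge k/2$, the even moments of $\langle g,u\rangle$ are at most those of $N(0,\|g\|^2/D)$. Hence
$$\mathbf E\exp\langle g,u\rangle\le\exp(\|g\|^2/k),\qquad \mathbf E\exp(\langle g,u\rangle^2)\le(1-4\|g\|^2/k)^{-1/2}, \tag{B.3}$$
the second provided that $4\|g\|^2<k$.

Let $\tilde\pi$ be an independent copy of $\pi$. The chi-square divergence of the average from $P_0^n$ satisfies
$$1+\chi^2=\mathbf E\Big(1+\int\frac{\pi\tilde\pi}{p_0}\Big)^n\le\mathbf E\exp\sum_{i=1}^9Q_i\le\frac19\sum_{i=1}^9\mathbf E\exp(9Q_i),$$
where the $Q_i$ are the nine terms in the expansion of $n\int\pi\tilde\pi/p_0$.

Five of the terms involve the first summand of $\pi$ or of $\tilde\pi$. By symmetry, and after averaging over $y$, each has the form
$$Q=R^2\iint m(x,w)\,a(x)b(w)\,a^\circ(x)b^\circ(w)\,dx\,dw .$$
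Here $|m|\le2$, and $a^\circ,b^\circ$ are unit vectors independent of $(a,b)$. Let $G(x)=\langle m(x,\cdot)b^\circ,b\rangle$. Average over $a$ using (B.3), and apply Jensen's inequality for the probability measure $(a^\circ)^2dx$. This gives
$$\mathbf E\exp(9Q)\le\mathbf E\int\exp\{81R^4G(x)^2/k\}\,a^\circ(x)^2\,dx\le(1-CR^4/k^2)^{-1/2}.$$
The last step averages over $b$, using (B.3) and $\|m(x,\cdot)b^\circ\|\le2$.

Given $\tilde\pi$, each of the other four terms is a linear functional of $a$ or of $b$, with norm at most $2R^2d^2$. For these terms, (B.3) gives $\mathbf E\exp(9Q)\le\exp(CR^4d^4/k)$.

Thus $\chi^2\le C(R^4/k^2+R^4d^4/k)$. The total variation distance is at most $\sqrt{\chi^2}$. □

## References

Ai, C. and X. Chen (2012): "The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions," *Journal of Econometrics*, 170, 442–457.

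Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2022): "Inference on strongly identified functionals of weakly identified functions," arXiv:2208.08291.

——— (2023): "Source condition double robust inference on functionals of inverse problems," arXiv:2307.13793.

Chen, Q. (2021): "Robust and optimal estimation for partially linear instrumental variables models with partial identification," *Journal of Econometrics*, 221, 368–380.

Chen, X. and H. Xie (2025): "On local overidentification and efficiency gains in modern causal inference and data combination," arXiv:2510.16683.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, 21, C1–C68.

Graham, E. and A. Rotnitzky (2026): "On local inference for functionals of ill-posed inverse problems," arXiv:2610.19350.

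Newey, W. K. and J. M. Robins (2018): "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138.

Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018): "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Annals of Statistics*, 46, 2416–2451.

Ritov, Y. and P. J. Bickel (1990): "Achieving information bounds in non and semiparametric models," *Annals of Statistics*, 18, 925–938.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher order influence functions and minimax estimation of nonlinear functionals," arXiv:0805.3040.

Santos, A. (2011): "Instrumental variable methods for recovering continuous linear functionals," *Journal of Econometrics*, 161, 129–146.

Severini, T. A. and G. Tripathi (2007, 2012): "Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors," University of Connecticut Working Paper 2007-18; *Journal of Econometrics*, 170, 491–498.

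Smucler, E., J. M. Robins, and A. Rotnitzky (2025): "On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations," arXiv:2502.16673.

Tropp, J. A. (2012): "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 12, 389–434.

van der Vaart, A. W. (1998): *Asymptotic Statistics*, Cambridge University Press.
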